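# Load Shifting From Two Moments: A Logarithmic Optimality Gap for Independent Bounded Demands and Smooth, Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A refrigeration plant can save energy by cooling ahead of demand. Shah et al. modeled this as $N$-period inventory control with a convex ordering cost and no backlogs. They gave a heuristic whose guaranteed gap to the optimal policy grows linearly in $N$. We reduce the gap to $O(\log N)$ when demands are independent, positive and uniformly bounded, and the second derivative of the cost is Lipschitz, bounded, and bounded away from zero. Means and variances may vary arbitrarily over time. Our policy uses only the means, variances and range of demand, does not depend on the cost function, and takes $O(N^{7/4}\log N)$ operations to compute. Given the probabilities and first two moments of each demand on $O(\log N)$ subintervals, the same construction has a gap bounded independently of $N$. Information beyond the means is necessary: for a quadratic cost and infinitely many $N$, every policy that knows only the means and range of demand has a gap of $\Omega(N^{1/3})$ on some instance.

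## I. Introduction

Stored product in a refrigerated warehouse holds cold for a long time, so an operator can remove heat before it arrives. This practice, called *load shifting*, saves energy because compressor work is a convex function of the heat removed.

Shah, John, Freifeld, Chen and Marden [1] cast load shifting as inventory control. The precooling buffer is the inventory, heat removal is the order, and the heat load is the demand. For known demands, their algorithm LoadShift is optimal for every strictly convex increasing cost $G$. For random demands, they propose a heuristic $\pi^{\rm h}$ that tracks a LoadShift plan for the mean demands. Their guarantee [1, Theorem 3] is

$$J_{\pi^{\rm h}}-J^*\le \frac L2\Big(S_u+\sum_{k=0}^{N-2}\sigma_k^2\Big).\tag{1}$$

Here $J^*$ is the optimal expected cost, $L$ bounds $G''$, $\sigma_k^2$ is the variance of demand $k$, and $S_u$ is the sum of squared deviations of the plan from its average.

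The linear growth in (1) is real. Take $G(u)=u^2/2$ and i.i.d. demands with mean $\mu$ and variance $\sigma^2$. The heuristic passes every forecast error into its next order and costs $N(\mu^2+\sigma^2)/2+O(1)$. Ordering $\mu$ plus the increments of the running maximum of the cumulative error, after the same first order, costs $N\mu^2/2+O(\sqrt N)$. A sublinear guarantee therefore needs a different policy.

### A. Contributions

We assume independent, positive, uniformly bounded demands, and a cost with $0<l\le G''\le L$ and Lipschitz $G''$.

1. Theorem 1 shows that policies using only the means and range of demand have a worst-case gap of $\Omega(N^{1/3})$ along a sequence of horizons. This covers both heuristics of [1], including the receding horizon one.
2. Theorem 2, our main result, gives a policy with gap $O(\log N)$ that also uses the variances. It holds for arbitrary sequences of means and variances, with no nondegeneracy condition. As with LoadShift, one policy serves all admissible costs.
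3. With moments on $O(\log N)$ subintervals, Theorem 2 gives gap $O(1)$. This order cannot be improved by a policy that does not know $G$.

The bound (1) does not require independence, $l>0$ or Lipschitz continuity of $G''$. Our improvement is under these additional assumptions.

## II. Inventory System Model

The inventory satisfies $x_0=0$ and $x_{k+1}=x_k+u_k-w_k$ for $k=0,\dots,N-1$.

**Assumption 1.** The cost $G:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is increasing, with $G(0)=0$ and $0<l\le G''\le L$. The function $G''$ is $K$-Lipschitz.

**Assumption 2.** The demands are $w_k=\mu_k+\xi_k$. The errors $\xi_k$ are independent, with mean zero and variance $\sigma_k^2\ge0$. They satisfy $|\xi_k|\le\Delta$, where $0<\Delta<\mu_k$ for all $k$.

We put $B=\max_k\mu_k+2\Delta$, $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. Asymptotic statements hold $G$, $B$ and $\Delta$ fixed.

An order must cover every demand in $[\mu_k-\Delta,\mu_k+\Delta]$. When this interval is the support of $w_k$, as in [1], this is the constraint $x_{k+1}\ge0$. Define the *requirement* $a_k=\mu_k+\Delta-x_k$ and the *slack* $z_k=u_k-a_k$. Feasibility means $u_k\ge(a_k)_+$, and the dynamics become

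$$a_0=\mu_0+\Delta,\qquad a_{k+1}=c_k+\xi_k,\qquad c_k=\mu_{k+1}-z_k.\tag{2}$$

Policies may be randomized and may use all past demands. The cost of a policy is $J_\pi=\sum_k\mathbb E\,G(u_k)$. The benchmark $J^*$ is its minimum over feasible policies with full knowledge of $G$ and the demand distributions.

## III. Stochastic Inventory Systems

### A. Literature Review

The closest result is (1). A recent sequel [2] adds thermal losses and evaluates simple policies numerically.

Logarithmic and polylogarithmic bounds are known for related *stationary* problems. Lifshits and Nikitin [3] show that staying above a Brownian path takes logarithmic quadratic energy, both online and offline. Chen et al. [4] obtain polylogarithmic regret against hindsight for online linear programs with i.i.d. replenishment, under nondegeneracy conditions. We allow arbitrary nonstationarity and compare directly with the optimal online policy.

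When the whole model is known, convex dynamic programs with a scalar state admit approximation schemes [5]. Our concern is how little of the model one needs. Moment matching for Markov decision processes is studied in [6], [7], where the error is bounded through higher derivatives of an approximate value function. Here the value functions need not be twice differentiable, and we need a bound that is uniform over all mean sequences. Lemmas 2–4 supply it.

Several ingredients are borrowed:

- The martingale property of marginal costs and the convexity of ordering rules come from consumption theory [8]–[10]. The link to third-order convexity of the value function is noted in [11].
- Planning against the worst distribution with given mean and variance goes back to Scarf [12]. The extremal two-point law we use is classical [13].
- Our pruning step is a standard approximation of a convex function by tangents.
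- The proofs use Slepian's interpolation between two random variables and the Riccati method for Hardy inequalities.

### B. Suboptimality of Mean-Based Policies

Call a policy *mean-based* if it is chosen knowing only $G$, $\boldsymbol\mu$ and $\Delta$. It may still learn from the demands it observes.

**Theorem 1.** *Let $G(u)=u^2/2$ and $\Delta=1$. There is a universal $c>0$ such that, for infinitely many $N$, some $\boldsymbol\mu\in[2,6]^N$ has the following property. For every feasible mean-based policy $\pi$, there are demands satisfying Assumption 2 with*

$$J_\pi-J^*\ge cN^{1/3}.$$

*Proof.* See Appendix G. ∎

In these instances some stretches of demand are deterministic and others are noisy. The optimal policy builds an extra buffer before each noisy stretch, while a mean-based policy cannot tell when to do so.

### C. A Robust Heuristic

Fix $m\ge1$ and partition $[-\Delta,\Delta]$ into $m$ intervals of length $h=2\Delta/m$, called *cells*. We replace $\xi_k$ by a surrogate $\xi_k^\sharp$, one cell at a time.

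Suppose a cell has right endpoint $r$, and $\xi_k$ has conditional mean $\bar\xi$ and conditional variance $v$ on it. If $v>0$, replace the conditional law by

$$r\ \text{ with probability }\frac{v}{v+(r-\bar\xi)^2},\qquad \bar\xi-\frac{v}{r-\bar\xi}\ \text{ otherwise}.$$

If $v=0$, leave it unchanged. This preserves $\bar\xi$ and $v$. Both points lie in the closed cell, because $(r-\xi_k)(\xi_k-r+h)\ge0$ there gives $v\le(r-\bar\xi)(\bar\xi-r+h)$. For $m=1$ the two points are $\Delta$ and $-\sigma_k^2/\Delta$.

**Algorithm 1: Robust load shifting.** Set $\delta=(\Delta/(9BN^3))^{1/4}$ and $\hat q_{N-1}(a)=a_+$. For $k=N-2,\dots,0$:

1. Write $\mathbb E\,\hat q_{k+1}(c+\xi_k^\sharp)=\max_i(s_ic+t_i)$.
2. Form the piecewise linear function
$$f(a)=\max\Big\{a,\ \max_i\frac{s_i(a+\mu_{k+1})+t_i}{1+s_i}\Big\}.$$
3. Give each bounded piece of $f$, with left endpoint $a$ and slope $s$, the label
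$$\Big(\big\lfloor f(a)/(\delta B)\big\rfloor,\ \big\lfloor\log_{1+\delta}\max\{1,sN/\delta^2\}\big\rfloor\Big).$$
4. Keep the two unbounded pieces and the first and last piece with each label. Let $\hat q_k$ be the maximum of the corresponding lines.

The policy $\pi^{\rm r}$ orders $u_k=\hat q_k(a_k)$. With zero variances and no pruning, the nonzero slopes have the form $1/j$, and the policy orders the largest running average of the remaining requirements. This is the rule behind LoadShift.

**Theorem 2.** *Under Assumptions 1 and 2, the policy $\pi^{\rm r}$ is feasible. For all $N,m\ge1$,*

$$J_{\pi^{\rm r}}-J^*\le 1344\,LB\Delta\,\frac{\log(eN)}{m}+2LB\Delta+64\frac{L^2}{l^2}KB\Delta^2e^{4KB/l}+C_0G'(0)\Delta,$$

*where $C_0$ is a universal constant. In particular, the gap is $O(\log N)$ for $m=1$ and $O(1)$ for $m=\lceil\log(eN)\rceil$. For fixed $B/\Delta$, Algorithm 1 takes $O(m\log(2m)\,N^{7/4}\log(eN))$ arithmetic operations.*

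*Proof.* See Appendix F. ∎

Neither $S_u$ nor $\sum_k\sigma_k^2$ appears. Unlike (1), the bound tends to zero with $\Delta$. The constants are large and have not been optimized, so the gain is in the dependence on the horizon.

A constant gap is unavoidable without knowledge of $G$. Take $\Delta=1$, $\boldsymbol\mu=(9,20,2,\dots,2)$ and $\sigma_0>0$. The optimal slack $z_1$ is zero, so for every $N\ge2$ the optimal first order solves

$$G'(u)=\mathbb E\,G'(30-u+\xi_0).$$

The solution is $15$ for $G'(u)=u$, and it exceeds $15$ for the strictly convex $G'(u)=2u+e^{-u}-1$. By strong convexity, any first order loses a fixed positive amount for one of these two costs.

## IV. Conclusion

For independent bounded demands and smooth, strongly convex costs, two moments suffice to come within $O(\log N)$ of optimal load shifting. Means alone can force a loss of order $N^{1/3}$. We do not know whether the logarithm is necessary when $m=1$. Correlated demands and a numerical study on plant data are left for future work.

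## Appendix

Write $Q(u)=u^2/2$, and let $J^Q_\pi$ and $J^{Q,*}$ denote costs under $Q$. The symbol $\mathbb E_k$ denotes expectation given the information available when $u_k$ is chosen. Appendices B–D bound the gap under $Q$, and Appendices E and F pass from $Q$ to $G$.

### A. Ordering Functions

Let $\zeta_k$ be independent mean-zero errors with $|\zeta_k|\le2\Delta$, used in place of $\xi_k$ in (2). Let $\gamma\ge0$. Put $q_{N-1}(a)=a_+$ and

$$\bar q_k(c)=\gamma^{-1}\log\mathbb E\,e^{\gamma q_{k+1}(c+\zeta_k)},$$

read as $\mathbb E\,q_{k+1}(c+\zeta_k)$ when $\gamma=0$. Define $q_k(a)$ as the unique solution $u$ of

$$u=\max\{a,\ \bar q_k(\mu_{k+1}+a-u)\}.\tag{3}$$

Let $\rho_k$ and $\bar\rho_k$ be the right derivatives of $q_k$ and $\bar q_k$. By convention $q_N=\bar q_{N-1}=0$ and $u_N=0$.

There are two regimes. If $a\ge\bar q_k(\mu_{k+1})$, the slack is zero, $q_k(a)=a$ and $\rho_k(a)=1$. Otherwise the slack $z$ is positive, and $c=\mu_{k+1}-z$ satisfies

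$$a=c-\mu_{k+1}+\bar q_k(c),\qquad q_k(a)=\bar q_k(c),\qquad \rho_k(a)=\frac{\bar\rho_k(c)}{1+\bar\rho_k(c)}.\tag{4}$$

The map $q_{k+1}\mapsto\bar q_k$ preserves monotonicity and convexity, the latter by Hölder's inequality when $\gamma>0$. Backward induction with (4) therefore shows that $q_k$ is convex and $0\le\rho_k\le1$. Since $\mu_{k+1}+\zeta_k\le B$, the same induction gives

$$q_k(a)\ge a_+,\quad\text{with equality outside }[-(N-1-k)B,\ B].\tag{5}$$

The policy $u_k=q_k(a_k)$ is thus feasible, with $a_k\le B$ and $0\le u_k\le B$. It satisfies

$$u_k\ge\bar q_k(c_k),\quad\text{with equality if }z_k>0.\tag{6}$$

Now take $\gamma=0$. Put $U_{N-1}(a)=a_+^2/2$ and

$$U_k(a)=\min_{u\ge a}\big\{u^2/2+\mathbb E\,U_{k+1}(\mu_{k+1}+a-u+\zeta_k)\big\}.\tag{7}$$

If $U_{k+1}'=q_{k+1}$, then (3) is the optimality condition for (7). The minimizer is therefore $q_k(a)\ge0$, and the envelope theorem gives $U_k'=q_k$. Hence $U_k$ is the optimal cost-to-go under $Q$. By (6), the optimal orders form a supermartingale.

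### B. Expected Cost of the Heuristic

Let $q_k^\sharp$ and $U_k^\sharp$ correspond to $\gamma=0$ and $\zeta=\xi^\sharp$.

**Lemma 1.** *Algorithm 1 has the running time stated in Theorem 2. Its output satisfies $a_+\le\hat q_k\le q_k^\sharp$, and under the true errors,*

$$J^Q_{\pi^{\rm r}}\le U_0^\sharp(a_0)+B\Delta.$$

*Proof.* Steps 1 and 2 solve (3) with $\hat q_{k+1}$ in place of $q_{k+1}$. This operation preserves order and is nonexpansive in the supremum norm. Pruning only lowers a function, and it keeps the lines $0$ and $a$. Hence $a_+\le\hat q_k\le f\le q_k^\sharp$. By (5), the breakpoints of $f$ lie in $[-(N-1)B,B]$.

Both coordinates of the label are nondecreasing from left to right. So pieces with equal labels are consecutive, and $O(\delta^{-1}\log(N/\delta))$ labels occur. Step 1 merges at most $2m$ sorted lists of this length, which gives the running time.

Let the first and last pieces with a given label have left endpoints $a',a''$ and slopes $s',s''$. Then

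$$s''-s'\le\delta s'+2\delta^2/N,\qquad s'(a''-a')\le\delta B,\qquad a''-a'\le NB.$$

Pruning therefore lowers $f$ by at most $(s''-s')(a''-a')\le3\delta^2B$. It follows that $q_k^\sharp-\hat q_k\le\epsilon:=3N\delta^2B$, and $N\epsilon^2=B\Delta$.

Next we claim that, for every $c$,

$$\mathbb E\,U^\sharp_{k+1}(c+\xi_k)\le\mathbb E\,U^\sharp_{k+1}(c+\xi_k^\sharp).\tag{8}$$

Consider a cell with surrogate points $r_0<r$, and let $\phi(t)=U^\sharp_{k+1}(c+t)$. Let $p$ be the quadratic that agrees with $\phi$ at $r_0$ and $r$ and has $p'(r_0)=\phi'(r_0)$. The function $(\phi-p)'$ is convex, and it vanishes at $r_0$ and at some $r_1\in(r_0,r)$. It is therefore nonpositive on $[r_0,r_1]$ and nonnegative elsewhere. Thus $\phi\le p$ on $(-\infty,r]$, with equality at both surrogate points. The two conditional laws give $p$ the same mean, which proves (8).

Finally, evaluate the objective in (7) at $\hat q_k(a)$. If $q_k^\sharp(a)=a$, then $\hat q_k(a)$ is the minimizer. Otherwise the derivative of the objective is 2-Lipschitz and vanishes at $q_k^\sharp(a)$, so the excess is at most $\epsilon^2$. With (8), along $\pi^{\rm r}$,

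$$Q(u_k)+\mathbb E_kU^\sharp_{k+1}(a_{k+1})\le U_k^\sharp(a_k)+\epsilon^2.$$

Sum over $k\le N-2$ and use $Q(u_{N-1})=U^\sharp_{N-1}(a_{N-1})$. ∎

### C. A Potential Function

Take $\gamma=0$ and any errors $\zeta$ as in Appendix A, and follow their optimal policy. Let $\|\cdot\|$ be the norm of $L^2(-\infty,0]$, and read $0/0$ as $0$. For $k\le N-2$, $a\in\mathbb R$ and $s\le0$, put

$$A_a(s)=\rho_{k+1}(a+s),\qquad \bar A(s)=\bar\rho_k(c_k+s),\qquad \lambda=\bar A/\bar\rho_k(c_k).$$

These functions have bounded support, and $\bar A=\mathbb E_kA_{a_{k+1}}$. We measure how far the slopes to the left of $a$ are from their average by

$$d_k(a)=\big\|\sqrt{A_a}-\sqrt{\bar A}\big\|^2+\frac{\|A_a-\rho_{k+1}(a)\lambda\|^2}{\rho_{k+1}(a)}.\tag{9}$$

**Lemma 2.** $\displaystyle\sum_{k=0}^{N-2}\mathbb E\,d_k(a_{k+1})\le3B\log(eN)$.

*Proof.* Define

$$W_k(a)=\int_{-\infty}^a\rho_k\log\frac1{\rho_k},\qquad X_k(a)=\frac1{\rho_k(a)}\int_{-\infty}^a\rho_k^2.$$

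Since $\rho_k$ is nondecreasing with values in $[0,1]$, we have $W_k\ge0$ and $0\le X_k\le q_k$. Write $A=A_{a_{k+1}}$.

Change variables by (4), with $da=(1+\bar\rho_k)\,dc$. The region of zero slack contributes nothing to $W_k$, so

$$W_k(a_k)=\int_{-\infty}^0\bar A\log\frac{1+\bar A}{\bar A}.$$

Using $x\log x-x+1\ge(\sqrt x-1)^2$, and $\log(1+x)\ge x/2$ on $[0,1]$, we obtain

$$\begin{aligned}W_k(a_k)-\mathbb E_kW_{k+1}(a_{k+1})&=\int\mathbb E_k\Big[A\log\frac A{\bar A}\Big]+\int\bar A\log(1+\bar A)\\&\ge\mathbb E_k\big\|\sqrt A-\sqrt{\bar A}\big\|^2+\tfrac12\|\bar A\|^2.\end{aligned}\tag{10}$$

For the second term of (9), let $\nu_k=u_k-\mathbb E_ku_{k+1}$. The same change of variables gives

$$\int_{-\infty}^{a_k}\rho_k^2=\int\frac{\bar A^2}{1+\bar A}+\nu_k.$$

If $z_k=0$, then $\rho_k(a_k)=1$. If $z_k>0$, then $\nu_k=0$ and (4) applies. In both cases,

$$X_k(a_k)\le\frac{\|\bar A\|^2}{\bar\rho_k(c_k)}+\|\bar A\|^2+\nu_k.$$

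Expanding the square now yields

$$\begin{aligned}\mathbb E_k\frac{\|A-\rho_{k+1}(a_{k+1})\lambda\|^2}{\rho_{k+1}(a_{k+1})}&=\mathbb E_kX_{k+1}(a_{k+1})-\frac{\|\bar A\|^2}{\bar\rho_k(c_k)}\\&\le\mathbb E_kX_{k+1}(a_{k+1})-X_k(a_k)+\|\bar A\|^2+\nu_k.\end{aligned}\tag{11}$$

Let $\Phi_k=2W_k+q_k-X_k\ge0$. By (10) and (11),

$$\mathbb E_kd_k(a_{k+1})\le\Phi_k(a_k)-\mathbb E_k\Phi_{k+1}(a_{k+1}).$$

The sum is therefore at most $\Phi_0(a_0)\le2W_0(a_0)+B$. Finally, $x\log(1/x)\le x\log N+1/(eN)$ and (5) give $W_0(a_0)\le B\log(eN)$. ∎

The next lemma shows that $d_k$ controls the failure of $q_{k+1}$ to be affine.

**Lemma 3.** *Let $a<b$ and $t=\sqrt{d_k(a)}+\sqrt{d_k(b)}$. For every $a'\in\mathbb R$,*

$$q_{k+1}(b)-q_{k+1}(a)-(b-a)\rho_{k+1}(a')\le36t^2+20t\sqrt{d_k(a')}.$$

*Proof.* Drop the time indices, so that $X(a)=\|A_a\|^2/\rho(a)$. If $\rho(b)=0$, the left side is nonpositive, so assume $\rho(b)>0$. We have $A_a\le A_b\le\rho(b)$. The first term of (9) gives

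$$\big\|\sqrt{A_b}-\sqrt{A_a}\big\|\le t,\qquad\text{hence}\qquad\|A_b-A_a\|\le2t\sqrt{\rho(b)}.$$

Let $\varepsilon_{ab}=1-\rho(a)/\rho(b)$. We claim that

$$\varepsilon_{ab}\sqrt{X(a)}\le3t,\qquad\varepsilon_{ab}\sqrt{X(b)}\le5t.\tag{12}$$

The first bound is trivial if $\rho(a)=0$. Otherwise write

$$\varepsilon_{ab}\frac{A_a}{\rho(a)}=\Big(\frac{A_a}{\rho(a)}-\lambda\Big)-\Big(\frac{A_b}{\rho(b)}-\lambda\Big)+\frac{A_b-A_a}{\rho(b)}.$$

Multiply by $\sqrt{\rho(a)}\le\sqrt{\rho(b)}$ and take norms. The first two terms contribute at most $t$ by (9), and the third at most $2t$. The second bound in (12) then follows from $\sqrt{X(b)}\le\sqrt{X(a)}+2t$.

Next let $\psi(x)=\min\{x,x^2/\rho(a)\}$, with $\psi(x)=x$ if $\rho(a)=0$. Then

$$\int\psi(A_a)=X(a),\qquad\int\psi(A_b)=X(a)+q(b)-q(a).$$

Since $\sqrt{\psi(x)}$ is a 2-Lipschitz function of $\sqrt x$,

$$q(b)-q(a)\le\big(\sqrt{X(a)}+2t\big)^2-X(a)=4t\sqrt{X(a)}+4t^2.\tag{13}$$

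Put $\kappa=(1-\rho(a')/\rho(b))_+\le1$. Because $q(b)-q(a)\le(b-a)\rho(b)$, the left side of the lemma is at most $\kappa\,(q(b)-q(a))$.

Suppose $\rho(a)>0$. Then $\kappa\le\varepsilon_{ab}$ if $a'\ge a$, and $\kappa\le\varepsilon_{ab}+\varepsilon_{a'a}$ if $a'<a$. Apply (12) to $(a,b)$, and in the latter case also to $(a',a)$, to get

$$\kappa\sqrt{X(a)}\le8t+5\sqrt{d(a')}.$$

This also holds when $\rho(a)=0$, since then $X(a)=0$. Multiplying (13) by $\kappa$ completes the proof. ∎

### D. Changing the Demand Distribution

**Lemma 4.** $U_0^\sharp(a_0)-J^{Q,*}\le336\,hB\log(eN)$.

*Proof.* Given the cell of $\xi_k$, draw $\xi_k^\sharp$ independently from that cell's surrogate law. Write $\xi_k=\bar\xi_k+\eta_k$ and $\xi_k^\sharp=\bar\xi_k+\eta_k'$, where $\bar\xi_k$ is the cell mean. For $\theta\in[0,\pi/2]$, put

$$\zeta_k^\theta=\bar\xi_k+\eta_k\cos\theta+\eta_k'\sin\theta.$$

These errors are independent with mean zero, and $|\zeta_k^\theta|\le(2\cos\theta+2\sin\theta-1)\Delta\le2\Delta$. Let $F(\theta)$ be their optimal cost under $Q$. We must bound $F(\pi/2)-F(0)$.

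Write (7) as a minimum over $z=u-a\ge0$. The minimizer is unique and locally bounded. By induction and the envelope theorem, $U_k$ is continuously differentiable in $(\theta,a)$, and

$$F'(\theta)=\sum_{k=0}^{N-2}\mathbb E\big[(\eta_k'\cos\theta-\eta_k\sin\theta)\,q_{k+1}(a_{k+1})\big].\tag{14}$$

Here the ordering functions and the trajectory are the optimal ones for $\zeta^\theta$.

Fix $\theta\in(0,\pi/2)$ and $k$, and condition on $c_k$ and on the cell. Then $\eta_k$ and $\eta_k'$ are independent, with mean zero and a common variance $v$. The term vanishes if $v=0$, so assume $v>0$. Let $\bar d$ be the conditional mean of $d_k(a_{k+1})$.

Draw two independent pairs of copies of $a_{k+1}$:

- In pair 1, the copies share $\eta_k$ and have independent values of $\eta_k'$, at distance $D_1$.
- In pair 2, the copies share $\eta_k'$ and have independent values of $\eta_k$, at distance $D_2$.

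Let $S_i$ be the slope of the chord of $q_{k+1}$ over pair $i$. Its value is irrelevant when $D_i=0$. Let $t_i$ be the sum of $\sqrt{d_k}$ over the two points of pair $i$. Then

$$D_i\le h,\qquad\mathbb ED_i^2=2v,\qquad\mathbb Et_i^2\le4\bar d.$$

By symmetrization, the conditional value of the $k$th term of (14) is

$$\frac{\sin\theta\cos\theta}2\big(\mathbb E[D_1^2S_1]-\mathbb E[D_2^2S_2]\big)=\frac{\sin\theta\cos\theta}{4v}\,\mathbb E\big[D_1^2D_2^2(S_1-S_2)\big].$$

The points of pair 1 are $D_1\sin\theta$ apart. Also $S_2\ge\rho_{k+1}(a')$, where $a'$ is the left point of pair 2. Lemma 3 therefore gives

$$D_1\sin\theta\,(S_1-S_2)\le36t_1^2+20t_1t_2.$$

By independence of the pairs and the Cauchy–Schwarz inequality, the term is at most

$$\frac{h\cos\theta}{4v}\Big(36\,\mathbb Et_1^2\;\mathbb ED_2^2+20\,\mathbb E[D_1t_1]\,\mathbb E[D_2t_2]\Big)\le112\,h\bar d\cos\theta.$$

Remove the conditioning and apply Lemma 2. This gives $F'(\theta)\le336\,hB\log(eN)\cos\theta$, and integration finishes the proof. ∎

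### E. Changing the Cost Function

Let $G_0(u)=G(u)-G'(0)u$, and write $J^0$ for costs under $G_0$.

**Lemma 5.** *Every feasible policy $\pi$ satisfies*

$$J^0_\pi-J^{0,*}\le2L\,(J^Q_\pi-J^{Q,*})+64\frac{L^2}{l^2}KB\Delta^2e^{4KB/l}.$$

*Proof.* Take $\gamma=2K/l$ and $\zeta=\xi$ in Appendix A. Call the resulting policy $\pi^\gamma$, and let $u_k,z_k,a_k$ be its trajectory. Write $\rho_k$ for $\rho_k(a_k)$. With $g=G_0'$, put

$$\nu_k=u_k-\mathbb E_ku_{k+1},\qquad\nu_k^g=g(u_k)-\mathbb E_kg(u_{k+1}).$$

Suppose $f'$ is positive and Lipschitz, with $f''\le\gamma f'$ almost everywhere. Then $f(u)$ is an increasing concave function of $e^{\gamma u}$, or of $u$ if $\gamma=0$. By (6) and Jensen's inequality, $f(u_k)\ge\mathbb E_kf(u_{k+1})$. Applying this to $u$, $g(u)$ and $2Lu-g(u)$ gives

$$\nu_k\ge0,\qquad0\le\nu_k^g\le2L\nu_k.$$

Consider any feasible policy $\tilde\pi$ of finite cost, with slacks $\tilde z_k$. Put $y_k=\tilde z_k-z_k$ and $y_{-1}=0$, so that $\tilde u_k-u_k=y_k-y_{k-1}$. Define

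$$V=\sum_k\mathbb E(y_k-y_{k-1})^2,\qquad Y_\pm=\sum_k\mathbb E[\nu_k(y_k)_\pm].$$

Since $g(u_N)=0$, summation by parts gives $\sum_k\mathbb E[g(u_k)(\tilde u_k-u_k)]=\sum_k\mathbb E[\nu_k^gy_k]$. Taylor's theorem then yields

$$\tfrac l2V-2LY_-\le J^0_{\tilde\pi}-J^0_{\pi^\gamma}\le\tfrac L2V+2LY_+.\tag{15}$$

In the same way,

$$J^Q_{\tilde\pi}-J^Q_{\pi^\gamma}=\tfrac12V+Y_+-Y_-.\tag{16}$$

We bound $Y_-$ by a Hardy inequality. Let $t_k=(y_k)_-$ and $\omega_k=e^{\gamma u_k}\in[1,e^{\gamma B}]$. We claim that

$$\omega_k\Big(\frac{\rho_k}2+\frac{\rho_k^2}4\Big)t_{k-1}^2\le\omega_k(t_k-t_{k-1})^2+\frac12\mathbb E_k[\omega_{k+1}\rho_{k+1}]\,t_k^2.\tag{17}$$

If $z_k=0$, then $t_k=0$ and $\rho_k=1$, so (17) holds. If $z_k>0$, then $\mathbb E_k[\omega_{k+1}\rho_{k+1}]=\omega_k\bar\rho$, where $\bar\rho=\bar\rho_k(c_k)$. The minimum of the right side over $t_k$ is then $\omega_kt_{k-1}^2\,\bar\rho/(2+\bar\rho)$. By (4),

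$$\frac{\bar\rho}{2+\bar\rho}=\frac{\rho_k}{2-\rho_k}\ge\frac{\rho_k}2+\frac{\rho_k^2}4,$$

which proves (17). Summing its expectation, with $t_{-1}=\rho_N=0$, gives

$$\sum_k\mathbb E[\rho_{k+1}^2t_k^2]\le4e^{\gamma B}V.$$

When $z_k>0$, equality in (6) and a second-order expansion of the exponential give

$$\nu_k\le\tfrac\gamma2e^{\gamma B}\operatorname{Var}_k(u_{k+1})\le2\gamma e^{\gamma B}\Delta^2\,\mathbb E_k\rho_{k+1}^2.$$

The last step holds because two conditionally independent copies of $u_{k+1}$ differ by at most $2\Delta$ times the larger of their slopes. Also $\sum_k\mathbb E\nu_k=u_0\le B$, and $t_k=0$ whenever $z_k=0$. The Cauchy–Schwarz inequality now gives

$$Y_-^2\le B\sum_k\mathbb E[\nu_kt_k^2]\le HV,\qquad H:=8\gamma B\Delta^2e^{2\gamma B}.$$

By (15), every $\tilde\pi$ satisfies $J^0_{\tilde\pi}-J^0_{\pi^\gamma}\ge\frac l2V-2L\sqrt{HV}\ge-2L^2H/l$. Hence

$$J^0_{\pi^\gamma}-J^{0,*}\le2L^2H/l.$$

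Now take $\tilde\pi=\pi$, which we may assume has finite cost. Since $Y_-\le V/4+H$, equation (16) gives $V/4+Y_+\le J^Q_\pi-J^{Q,*}+H$. By (15),

$$J^0_\pi-J^0_{\pi^\gamma}\le2L\,(J^Q_\pi-J^{Q,*}+H).$$

Add the last two displays and use $l\le L$. ∎

### F. Proof of Theorem 2

It remains to treat the linear part of $G$, which charges for inventory left at the end.

**Lemma 6.** *Under $\pi^{\rm r}$, $\mathbb Ez_{N-1}\le C_0\Delta$ for a universal $C_0$.*

*Proof.* Rescale so that $\Delta=1$. For a requirement $a$ in period $k$, put $n=N-k$ and $p=(a+\sum_{j>k}\mu_j)/n$. For $0\le p\le1$,

$$np^2/2\le U_k^\sharp(a)\le np^2/2+3\sqrt n.$$

The lower bound is Jensen's inequality. For the upper bound, order $p$ plus the increment of the running maximum of the errors accumulated since period $k$. This is feasible because $\mu_j\ge p$ for all $j$. The increments are at most $1$, and their expected sum is at most $2\sqrt n$ by Doob's inequality.

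Bound the derivative of the convex function $U_k^\sharp$ by the slope of its chord from $p$ to $p+n^{-1/4}/2$. This gives

$$q_k^\sharp(a)\le p+7n^{-1/4}\qquad(0\le p\le1/2).\tag{18}$$

Now follow $\pi^{\rm r}$, and write $n_k,p_k$ for the values in period $k$. We have $n_{k+1}p_{k+1}=n_kp_k-u_k+\xi_k$ and $u_k\le q_k^\sharp(a_k)$. Both $q_k^\sharp(a)$ and $a-q_k^\sharp(a)$ are nondecreasing, so (18) implies

$$n_{k+1}p_{k+1}\ge\min\{n_kp_k,0\}-8.\tag{19}$$

When $p_k\ge0$, it also implies

$$p_{k+1}\ge\min\{p_k,\tfrac12\}+\frac{\xi_k-7n_k^{-1/4}}{n_{k+1}}.\tag{20}$$

Let $\tau$ be the first period with $p_\tau<0$. Since $z_{N-1}=(p_{N-1})_-$, the final slack is zero if there is no such period. Otherwise it is at most $8n_\tau$ by (19).

Choose a universal $n_0$ with $7\sum_{r\ge n_0}r^{-5/4}\le1/4$. Suppose $\tau=k$ and $n_k\ge n_0$. As $p_0>1$, there is a last $i<k$ with $p_i\ge1/2$, and (20) gives

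$$\sum_{j=i}^{k-1}\frac{\xi_j}{n_{j+1}}\le-\frac14.$$

Apply Hoeffding's maximal inequality to these sums, read backward from $k-1$. Since $\sum_{r\ge n_k}r^{-2}\le2/n_k$, it gives $\mathbb P(\tau=k)\le e^{-n_k/64}$. Therefore

$$\mathbb Ez_{N-1}\le8n_0+\sum_{n\ge1}8ne^{-n/64}=:C_0.\qquad∎$$

By Lemmas 1 and 4, with $h=2\Delta/m$,

$$J^Q_{\pi^{\rm r}}-J^{Q,*}\le672\,B\Delta\frac{\log(eN)}m+B\Delta.$$

By (2), every feasible policy satisfies

$$J_\pi=J^0_\pi+G'(0)\Big(\Delta+\sum_k\mu_k+\mathbb Ez_{N-1}\Big).$$

Since $G'(0)\ge0$ and $z_{N-1}\ge0$, Lemma 6 gives $J_{\pi^{\rm r}}-J^*\le J^0_{\pi^{\rm r}}-J^{0,*}+C_0G'(0)\Delta$. Lemma 5 now yields the bound of Theorem 2. Feasibility and the running time were shown in Lemma 1. ∎

### G. Proof of Theorem 1

*The instances.* For an integer $n\ge1$, let $s=(320n)^2$ and $N=4ns$. Divide the horizon into $n$ cycles, each with four phases of $s$ periods. Put $M_i=5-i/n$ for $1\le i\le n$, and $M_{n+1}=0$. The mean demands in the four phases of cycle $i$ are

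$$M_i-1,\qquad M_i,\qquad M_i+1,\qquad M_i.$$

Lower $\mu_0$ by one more unit, which cancels the term $\Delta$ in $a_0$.

Let $\beta\in\{-1,1\}^n$. If $\beta_i=1$, the errors in the second phase of cycle $i$ are independent fair signs. All other errors are zero. Let $T_i$ be the sum of the errors in cycle $i$.

Let $Z_i$ be the slack at the end of cycle $i$, with $Z_0=0$. Let $O_i$ be the sum of $u_k-M_i$ over the first phase of that cycle. We show that the optimal $O_i$ depends strongly on $\beta_i$.

*Slack between cycles.* Expanding the cost around the levels $M_i$ gives, for any policy,

$$J_\pi=2s\sum_iM_i^2+\sum_i(M_i-M_{i+1})\,\mathbb EZ_i+\frac12\sum_i\sum_{k\text{ in cycle }i}\mathbb E(u_k-M_i)^2.$$

Consider ordering $M_i+T_i/s$ in each third phase and $M_i$ otherwise. This is feasible because $|T_i|\le s$. It has $Z_i=0$, and its last term is at most $n/2$. Since $M_i-M_{i+1}\ge1/n$, the optimal policy for each $\beta$ satisfies

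$$\sum_i\mathbb EZ_i\le n^2/2.\tag{21}$$

From now on $u_k,Z_i,O_i$ refer to this optimal policy.

*A cycle with $\beta_i=-1$.* By (6), orders are nonincreasing within the cycle and change only at zero slack. If the first order is at most $M_i$, then $O_i\le0$. Otherwise the slack stays positive, the orders are constant, and $Z_i=Z_{i-1}+4O_i$. In both cases,

$$O_i\le Z_i.\tag{22}$$

*A cycle with $\beta_i=1$.* Number its periods $0,\dots,4s-1$ and condition on $Z_{i-1}$. Define

$$D=a_{2s}-M_i-1+s=T_i-Z_{i-1}-\sum_{j<2s}(u_j-M_i).$$

From period $2s$, the next $s$ orders must total at least $sM_i+D$, and the next $2s$ at least $2sM_i+D$. Optimal orders form a supermartingale from any state. Hence, as functions of the state,

$$q_{2s}\ge\underline q_{2s}:=M_i+\max\Big\{\frac Ds,\frac D{2s}\Big\}=M_i+\frac{3D+|D|}{4s}.$$

For $j<2s$, define $\underline q_j$ by (3) with $\gamma=0$, omitting the maximum with $a$. Then $\underline q_j\le q_j$, and the slopes of $\underline q_j$ lie in $[0,1/s]$.

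Run these rules from the same initial state, and underline the resulting quantities. Since $a-q_j(a)$ is nondecreasing, induction gives $\underline a_j\ge a_j$. In particular, $O_i\ge\underline O$.

The orders $\underline u_0,\dots,\underline u_{2s}$ form a martingale that is constant during the first phase. Therefore

$$\mathbb E\underline D=-Z_{i-1}-2\underline O,\qquad\underline O=\tfrac34\mathbb E\underline D+\tfrac14\mathbb E|\underline D|.$$

Solving gives $\underline O=(\mathbb E|\underline D|-3Z_{i-1})/10$.

As a function of any one error in the second phase, $\underline D$ has slope at least $(1-1/s)^s\ge1/4$. Thus $\underline D-T_i/4$ and $\operatorname{sgn}T_i$ are nondecreasing functions of independent errors. By Harris's inequality they are nonnegatively correlated. Since $\mathbb E\operatorname{sgn}T_i=0$,

$$\mathbb E|\underline D|\ge\mathbb E[\underline D\operatorname{sgn}T_i]\ge\tfrac14\mathbb E|T_i|\ge\sqrt s/8.$$

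The last step follows from $\mathbb ET_i^2=s$, $\mathbb ET_i^4\le3s^2$ and Hölder's inequality. As $\sqrt s=320n$, we conclude that

$$O_i\ge4n-Z_{i-1}.\tag{23}$$

*Averaging over instances.* Draw $\beta$ uniformly at random. By (21)–(23),

$$\sum_i\mathbb E[\beta_iO_i]\ge2n^2-2\sum_i\mathbb EZ_i\ge n^2.$$

Let $\tilde u_k$ and $\tilde O_i$ belong to a mean-based policy $\pi$, which we may assume has finite cost for every $\beta$. Its orders in the first phase of cycle $i$ are independent of $\beta_i$, so $\mathbb E[\beta_i\tilde O_i]=0$. The Cauchy–Schwarz inequality over the $ns$ first-phase periods gives

$$\sum_k\mathbb E(\tilde u_k-u_k)^2\ge\frac{n^4}{ns}=\frac n{320^2}.$$

For each $\beta$, the optimal orders minimize $\frac12\sum_k\mathbb Eu_k^2$ over the convex set of feasible adapted order sequences. Hence $J_\pi-J^*\ge\frac12\sum_k\mathbb E[(\tilde u_k-u_k)^2\mid\beta]$. Some $\beta$ therefore has a gap of at least $n/(2\cdot320^2)$. Since $N=4\cdot320^2n^3$, the theorem follows. ∎
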